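# The complexity of computing the quasi-stationary distribution of subcritical multitype Galton–Watson processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of evaluating the generating function of the quasi-stationary distribution (Yaglom limit) of a subcritical Galton–Watson process with $d$ types. The offspring laws are rational with finite support, and the mean matrix is primitive. We give a deterministic algorithm that returns $b$ bits of this function, at a rational point of $[0,1]^d$, in time polynomial in $b$, the input length $L$, and an index $\kappa$ that measures how nearly periodic the mean matrix is. The bound holds however close the process is to criticality. The index is polynomially bounded when, for instance, the mean matrix has real spectrum or a diagonal bounded below by an inverse polynomial, and it is always at most $2^{O(\sqrt{d\log d})}$. This worst case is sharp: the problem is NP-hard, and the exponential time hypothesis excludes a running time of $2^{o(\sqrt{d\log d})}\operatorname{poly}(L,b)$. The algorithm rests on a Harnack-type inequality in time for the iterates of the offspring generating function, and on a low-rank structure of their orbits.

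## 1. Introduction

A population that is certain to die out can still persist for a very long time. Its composition during that time is described by a quasi-stationary distribution. For a subcritical Galton–Watson (GW) process with $d$ types, the relevant one is the Yaglom limit, whose generating function $G$ solves
$$G(\mathbf 0)=0,\qquad G(P(s))=\rho\,G(s)+1-\rho,\qquad s\in[0,1]^d. \tag{1.1}$$
Here $P$ is the offspring generating function and $\rho<1$ is the Perron root of the mean matrix $M$.

Hautphenne and Massei [12] solve (1.1) by discretizing Cauchy's integral formula on $n$ nodes and compressing the resulting matrix. They meet two obstacles. The number of nodes and the rank grow as $\rho$ approaches $1$, and with $d$ types the discretization has $n^d$ unknowns. One can avoid the grid by iterating $P$ at a single point, but this takes of the order of $1/(1-\rho)$ iterations, which may be exponential in the length of the data.

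In this paper we ask whether these obstacles belong to the methods or to the problem. We consider rational offspring laws with finite support and primitive mean matrix, and we count bit operations. Let $L$ be the input length and $b$ the number of bits required. We prove the following.

- At any rational $s\in[0,1]^d$, the value $G(s)$ can be computed in time $\operatorname{poly}(L,b,\kappa)$, where $\kappa$ is a spectral index of $M$ (Definition 1.2 and Theorem 3.5). Both $1-\rho$ and the spectral gap of $M$ may be exponentially small in $L$.
- We have $\kappa\le2$ if $M$ has real spectrum, and $\kappa\le\lceil2d/\gamma\rceil$ if its diagonal entries are at least $\gamma>0$. For every $M$ we have $\kappa\le2^{O(\sqrt{d\log d})}$ (Theorem 4.2).
- In general the problem is NP-hard. Under the exponential time hypothesis, the exponent $\sqrt{d\log d}$ is optimal up to a constant factor (Theorem 4.3).

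Thus, for the evaluation of $G$, closeness to criticality is harmless, and the curse of dimensionality is caused by near-periodicity alone. Its worst-case size is that of Landau's function, the largest order of a permutation, up to a constant in the exponent.

Our approach is to follow an orbit of $P$ through exponentially many generations in polynomially many steps. The orbit need not be monotone and may have many time scales. The key estimate (Theorem 2.4) shows that, once periodicity is factored out, the distance of each coordinate from $1$ changes by a small relative amount between generations $t$ and $t(1+1/\mathrm{poly})$. On such a range the nonlinear terms have a small cumulative effect, and the orbit is close to a piecewise polynomial with few pieces. A fixed point iteration on a small set of nodes then crosses the whole range at once.

The closest complexity result is that of Etessami, Stewart and Yannakakis [11], who compute extinction probabilities of multitype processes in polynomial time. Those are fixed points of $P$, whereas $G(s)$ depends on a whole orbit. Braverman [4] computes long iterates of a fixed map of one variable near a parabolic point in polylogarithmic time. Monotonicity alone does not permit such shortcuts: value iteration with a horizon in binary is EXPTIME-complete [3]. Recent numerical methods treat the supercritical martingale limit [8] and finite-time distributions of multitype processes [18]. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for the multitype Yaglom limit. We borrow Carleman linearization [6], exponential integrators [13], geometric time meshes [21], and the encoding of truth assignments by cycles of prime length [22]. Landau's function plays a similar role for unary automata [7].

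Section 1.1 fixes the setting. Section 2 studies the iterates of $P$. Section 3 describes the low-rank structure of their orbits and the algorithm. Section 4 gives matching upper and lower bounds in terms of $d$. Three technical proofs are deferred to the appendix.

Inequalities, products, quotients, logarithms and positive parts of vectors are taken componentwise. We write $\|\cdot\|$ for the maximum norm and the induced matrix norm, and $\|y\|_z:=\|y/z\|$ for $z>0$. The symbol $\operatorname{poly}$ denotes a polynomial with absolute coefficients, which may change from line to line.

### 1.1. Background

In a GW process $\{Z_n\}$ with $d$ types, each individual of type $i$ is replaced after one generation by an independent random family with generating function $P_i$. We set $P=(P_1,\dots,P_d)$ and $M=P'(\mathbf 1)$. Throughout, $M$ is primitive and its Perron root satisfies $\rho<1$.

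**Theorem 1.1** (Joffe and Spitzer [15]; see also [2, Chapter V]). *If the process starts from one individual, the law of $Z_n$ given $Z_n\ne\mathbf 0$ converges to a probability distribution $(g_k)$ on $\mathbb N^d\setminus\{\mathbf 0\}$ that does not depend on the initial type.*

This is the Yaglom limit, and $G(s)=\sum_kg_ks^k$. The input of our algorithms lists the monomials of the $P_i$, with rational coefficients and exponents in binary, together with the evaluation point. Its length is $L\ge d$. To compute a number *to $b$ bits* is to return a rational within $2^{-b}$ of it.

Let $B$ be the largest family size. Let $u$ and $v$ be the right and left Perron vectors of $M$, scaled to have largest entry $1$. Then
$$B,\quad 1/\rho,\quad 1/(1-\rho),\quad 1/u_{\min},\quad 1/v_{\min}\ \le\ 2^{\operatorname{poly}(L)}. \tag{1.2}$$
Indeed, if $\mu<1$ is the smallest positive entry of $M$, then $\rho\ge\mu$, and following paths in the graph of $M$ gives $u_{\min},v_{\min}\ge\mu^d$. Moreover $1/(1-\rho)\le\|(I-M)^{-1}\|$, and $(I-M)^{-1}$ is a rational matrix of polynomial bit size. The eigenvalues of $M$ and the vector $v$ can be computed to $b$ bits in time $\operatorname{poly}(L,b)$ [5].

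For $K\ge1$ consider the Stolz region
$$\mathcal S_K:=\{\lambda\in\mathbb C:\ |1-\lambda|\le K(1-|\lambda|)\}.$$
It is a convex subset of the closed unit disc containing $[0,1]$. It is closed under multiplication, because $|1-\lambda\lambda'|\le|1-\lambda|+|\lambda|\,|1-\lambda'|$.

**Definition 1.2.** The *periodicity index* $\kappa=\kappa(M)$ is the least integer $K\ge1$ such that $\operatorname{spec}(M^p)\subset\mathcal S_K$ for some integer $1\le p\le K$.

If $\lambda\in\operatorname{spec}(M^p)$ lies in $\mathcal S_K$, it satisfies the inequality defining $\mathcal S_{2K}$ with a margin of at least $1-\rho$. By (1.2), a search using approximate eigenvalues therefore finds, in time $\operatorname{poly}(L,\kappa)$, integers
$$p\le\kappa,\quad K\le2\kappa\quad\text{such that}\quad\operatorname{spec}(M^p)\subset\mathcal S_K. \tag{1.3}$$

## 2. Properties of the iterates of $P$

### 2.1. The survival map

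We work with the *survival map* $F(x):=\mathbf 1-P(\mathbf 1-x)$. Given $x\in[0,1]^d$, mark each child of type $j$ independently with probability $x_j$. Then $F_i(x)$ is the probability that a parent of type $i$ has a marked child. The iterate $F^p$ is the survival map of the process observed every $p$ generations, whose mean matrix is $M^p$.

**Lemma 2.1.** *Let $x,x'\in[0,1]^d$.*

*(i) We have $0\le F'(x)\le M$ and $(1-B\|x\|)Mx\le F(x)\le Mx$.*

*(ii) For $\alpha\ge1$, we have $(F(x')-\alpha F(x))^+\le M(x'-\alpha x)^+$.*

*(iii) Let $z\in(0,1]^d$, and set*
$$J:=F'(z),\qquad D:=F(z)-Jz,\qquad R(y):=F(z+y)-F(z)-Jy.$$
*Then $D\ge0$. For complex $y,y'$ with $\|y\|_z,\|y'\|_z\le\delta\le1/2$,*
$$|R(y)|\le\delta^2D,\qquad|R(y)-R(y')|\le2\delta\|y-y'\|_z\,D.$$
*The moduli of the coefficients of the polynomial $\eta\mapsto F_i(z+z\eta)-F_i(z)$ sum to $F_i(z)$.*

*Proof.* The bounds on $F'(x)=P'(\mathbf 1-x)$ are clear, and the rest of (i) follows from Bonferroni's inequalities. Marking with probabilities $z\in[0,1]^d$ gives
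$$F_i(z+z\eta)=1-\mathbb E_i\prod_{c\text{ marked}}\bigl(-\eta_{\operatorname{type}(c)}\bigr). \tag{2.1}$$
The terms of degree $j\ge1$ in (2.1) have a common sign, and the moduli of their coefficients sum to the probability of exactly $j$ marked children. In particular, $D_i$ is the probability of at least two marked children. This proves (iii), since $j\delta^{j-1}\le2\delta$ for $j\ge2$.

Taking $\eta=(\theta-1)\mathbf 1$ in (2.1) gives $F(\theta z)\ge\theta F(z)$ for $\theta\in[0,1]$. With $w:=\min\{x',\alpha x\}$ we get $F(w)\le\alpha F(w/\alpha)\le\alpha F(x)$. Also $F(x')\le F(w)+M(x'-w)$ by (i). This proves (ii). ∎

By (ii), $F$ is nonexpansive on $(0,1]^d$ for Thompson's metric $\mathrm d_T(x,x'):=\|\log x-\log x'\|$. This is a known property of order preserving subhomogeneous maps [1]. The next lemma reduces the computation of $G$ to that of long orbits.

**Lemma 2.2.** *(i) If $cu\le x\le\mathbf 1$ and $0<c\le1/(2Bn)$, then $F^t(x)\ge\frac c2\rho^tu$ for $0\le t\le n$.*

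*(ii) The limit $H(x):=\lim_n\rho^{-n}v^\top F^n(x)$ exists on $[0,1]^d$, and $1-G(s)=H(\mathbf 1-s)/H(\mathbf 1)$. If $\varepsilon_n:=B\rho^n/(u_{\min}(1-\rho))\le1/2$, then*
$$\left|1-G(s)-\frac{v^\top F^n(\mathbf 1-s)}{v^\top F^n(\mathbf 1)}\right|\le\varepsilon_n.$$

*Proof.* For $0\le c'\le c$, Lemma 2.1(i) gives $F(c'u)\ge(1-Bc)\rho c'u$. This implies (i).

Let $H_n(x):=\rho^{-n}v^\top F^n(x)$. Since $\|F^n(x)\|\le\rho^n/u_{\min}$, Lemma 2.1(i) gives $(1-B\rho^n/u_{\min})H_n\le H_{n+1}\le H_n$. Hence $(1-\varepsilon_n)H_n\le H\le H_n$, and in particular $H(\mathbf 1)>0$. By Theorem 1.1, $F^n_i(\mathbf 1-s)/F^n_i(\mathbf 1)\to1-G(s)$ for every $i$. Therefore $H_n(\mathbf 1-s)/H_n(\mathbf 1)$ has the same limit. This ratio and its limit lie in $[0,1]$, and each is at least $1-\varepsilon_n$ times the other. ∎

### 2.2. Regularity in time

From here to the end of Section 3.2 we assume that
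$$\operatorname{spec}(M)\subset\mathcal S_K\quad\text{for an integer }K\ge1. \tag{2.2}$$
The general case will follow by passing to $F^p$. The matrix $Q:=\operatorname{diag}(u)^{-1}M\operatorname{diag}(u)$ is nonnegative with row sums $\rho$. Put
$$K_0:=30Kd^2,\qquad K_1:=44K_0^3,\qquad K_2:=2K_0+1.$$

**Lemma 2.3.** *(i) We have $\|Q^{k+1}-Q^k\|\le K_1/k$ for all $k\ge1$.*

*(ii) Every matrix $J$ with $0\le J\le M$ has its spectrum in $\mathcal S_{K_2}$.*

Part (i) is a quantitative version of known facts on resolvents and power-bounded matrices [9, 19]. The appendix contains a direct proof of both parts. We now establish a nonlinear counterpart of (i), by a level-set iteration in the manner of De Giorgi.

**Theorem 2.4.** *Assume (2.2). Let $\delta\in(0,1)$ and let $\Lambda\ge1$ be an integer with $u\ge2^{-\Lambda}\mathbf 1$. There is an explicit $\Gamma=\operatorname{poly}(d,K,\Lambda,1/\delta)$ with the following property. If an orbit $x_t=F^t(x_0)$ in $[0,1]^d$ satisfies $x_t\ge2^{-\Lambda}\mathbf 1$ for $0\le t\le N$, then*
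$$\mathrm d_T(x_{t+h},x_t)\le\delta\qquad\text{whenever }1\le h\le t/\Gamma\text{ and }t+h\le N.$$

*Proof.* Fix $h$. Set $\varphi_t:=x_t/u$ and, for $\alpha\ge1$,
$$e^\alpha_t:=(\varphi_{t+h}-\alpha\varphi_t)^+.$$
Lemma 2.1(ii) gives $e^\alpha_{t+1}\le Qe^\alpha_t$. In particular, $\|e^\alpha_t\|$ is nonincreasing in $t$.

*Step 1: halving the excess.* Let $m\ge5$ be an integer and $\gamma:=4/(m-1)$. We claim that, for $\beta>0$,
$$\|e^\alpha_{t_0}\|\le\beta\quad\Longrightarrow\quad\|e^{\alpha+\gamma}_t\|\le\beta/2\quad\text{for }t\ge t_0+15K_1m^3h. \tag{2.3}$$
Write $e_t:=e_t^{\alpha+\gamma}$, so that $\|e_t\|\le\beta$ for $t\ge t_0$. If $t\ge t_0$ and $e_t(i)>0$, then $\gamma\varphi_t(i)<e^\alpha_t(i)\le\beta$. Thus
$$\varphi_t(i)<\beta/\gamma\qquad\text{and}\qquad\varphi_{t+h}(i)\ge\varphi_t(i)+e_t(i).$$
It follows that $e_t(i)$ cannot exceed $\beta/4$ at all of the $m$ times $\tau,\tau+h,\dots,\tau+(m-1)h$, for any $\tau\ge t_0$. Otherwise $\varphi_t(i)$ would exceed $(m-1)\beta/4=\beta/\gamma$ at the last of them.

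Suppose that $E:=\|e_\tau\|>\beta/2$. By what we have just shown,
$$\frac1m\sum_{j<m}e_{\tau+jh}\le\Bigl(1-\frac1{2m}\Bigr)E\,\mathbf 1.$$
Let $W:=4K_1m^2h$ and $\tau':=\tau+(m-1)h+W$. Then
$$e_{\tau'}\le\frac1m\sum_{j<m}Q^{W+(m-1-j)h}\,e_{\tau+jh}.$$
By Lemma 2.3(i), each of these powers of $Q$ is within $K_1mh/W=1/(4m)$ of $Q^W$. Hence $\|e_{\tau'}\|\le(1-\frac1{4m})E$. Since $\tau'-\tau\le5K_1m^2h$ and $(1-\frac1{4m})^{3m}<\frac12$, at most $3m$ repetitions prove (2.3).

*Step 2: a one-sided bound.* Put
$$\delta':=\frac\delta{4d},\qquad n_0:=2\Lambda+\lceil\log_2(2/\delta')\rceil,\qquad m:=\lceil8n_0/\delta'\rceil+1.$$
Apply (2.3) $n_0$ times, starting from $\alpha=1$, $\beta=2^\Lambda$ and $t_0=0$. With $\Gamma_0:=15K_1m^3n_0$, we obtain for $\Gamma_0h\le t\le N$
$$\varphi_{t+h}\le(1+n_0\gamma)\varphi_t+2^{\Lambda-n_0}\mathbf 1\le(1+\delta')\varphi_t,$$
where we used $\varphi_t\ge2^{-\Lambda}\mathbf 1$.

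*Step 3: the two-sided bound.* Put $n_1:=\lceil2d\Lambda/\delta\rceil$ and $\Gamma:=\Gamma_0+n_1$. For $t\ge\Gamma h$ with $t+h\le N$, consider the increments
$$a_j:=\log x_{t-jh+h}-\log x_{t-jh},\qquad0\le j<n_1.$$
In each coordinate they are at most $\delta'$, and their sum is at least $-\Lambda$. Hence $\sum_j|a_j(i)|\le2n_1\delta'+\Lambda$ for every $i$. It follows that $\min_j\|a_j\|\le d(2\delta'+\Lambda/n_1)\le\delta$. Since $F$ is nonexpansive, the minimum is attained at $j=0$. ∎

## 3. A method for computing $G(s)$

### 3.1. Low-rank structure along an orbit

Theorem 2.4 provides long stretches on which an orbit is nearly constant. To cross one with high accuracy, we show that the orbit is close to a low-dimensional space of piecewise polynomials that is known in advance. We use the following lemma, proved in the appendix. Its bound does not involve the order of the matrix, which will be exponentially large.

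**Lemma 3.1.** *Let $C$ be a square matrix whose indices carry weights in $\{0,\dots,m-1\}$. Suppose that its diagonal entries lie in $\mathcal S_{K'}$, and that an off-diagonal entry $C_{ij}$ vanishes unless $i$ has larger weight than $j$. Suppose also that $\|C\|_1\le\beta$ with $\beta\ge1$. Then, for all $k,r\ge1$, there is a matrix polynomial $\Pi$ of degree less than $r$ such that*
$$\|C^{k+l}-\Pi(l)\|_1\le(50k\beta)^m2^{-r}\qquad\text{for all integers }0\le l\le k/(2K').$$

Fix a horizon $N\ge1$ and a precision parameter $q\ge1$, and set
$$m:=(2d+2)q+1,\qquad\beta:=(2d)^{q^2}.$$
Let $r$ be the least integer with $\sqrt d\,(50N\beta)^m2^{-r}\le2^{-q-1}$, and put $\delta:=1/(100r)$. Note that $r\le\operatorname{poly}(d,q,\log N)$.

Let $z\in(0,1]^d$ and $1\le h\le N$ be such that
$$y_k:=F^k(z)-z\quad\text{satisfies}\quad\|y_k\|_z\le\delta\quad\text{for }0\le k\le h. \tag{3.1}$$
With $J,D,R$ as in Lemma 2.1(iii) and $c:=F(z)-z$, we have $y_{k+1}=c+Jy_k+R(y_k)$. Equivalently,
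$$y=\mathcal Lc+\mathcal LR(y),\qquad(\mathcal Lf)_k:=\sum_{j<k}J^{k-1-j}f_j, \tag{3.2}$$
where $c$ is regarded as a constant sequence.

**Proposition 3.2.** *Assume (2.2) and (3.1).*

*(i) For $k\le h$, we have $J^kz\le2z$, $\ \sum_{j<k}J^jD\le2z$ and $\|(\mathcal Lc)_k\|_z\le2\delta$.*

*(ii) Let $k\ge1$, $l\le k/(2K_2)$ and $k+l\le h$. There is a real vector polynomial $\pi$ of degree less than $r$ such that $\|R(y_j)-\pi(j)\|_z\le3\cdot2^{-q}$ for $k\le j<k+l$.*

*Proof.* (i) By Lemma 2.1(iii),
$$F^{k+1}(z)=JF^k(z)+D+R(y_k)\ge JF^k(z)+(1-\delta^2)D.$$
Therefore
$$J^kz+(1-\delta^2)\sum_{j<k}J^jD\le F^k(z)\le(1+\delta)z,$$
which gives the first two bounds. As a consequence, for $k\le h$,
$$|f_j|\le aD\ \text{ for all }j<k\quad\Longrightarrow\quad\|(\mathcal Lf)_k\|_z\le2a. \tag{3.3}$$
Now (3.2) gives $\|(\mathcal Lc)_k\|_z\le\delta+2\delta^2\le2\delta$.

(ii) Define polynomials $y_k(\theta)$ by $y_0=0$ and $y_{k+1}=\theta c+Jy_k+R(y_k)$. For complex $|\theta|\le2$ and $k\le h$, induction using (3.3) gives
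$$\|y_k(\theta)\|_z\le4\delta+2(5\delta)^2\le5\delta.$$
Let $\tilde y_k$ be the value at $\theta=1$ of the Taylor polynomial of degree $q$ of $y_k(\theta)$. Cauchy's estimates give $\|y_k-\tilde y_k\|_z\le5\delta2^{-q}\le2^{-q-1}$.

Let $Z:=\operatorname{diag}(z)$, and let $Z^{-1}JZ=UTU^*$ be a Schur decomposition with $T$ upper triangular. In the coordinates $y=ZUw$, the recursion is the iteration of a polynomial map
$$\Phi(\theta,w)=\bigl(\theta,\ Tw+\theta c'+\text{terms of degree at least }2\text{ in }w\bigr).$$
Let $C$ be the matrix, in the monomial basis, of $f\mapsto f\circ\Phi$ acting on polynomials in $(\theta,w)$ modulo terms of degree greater than $q$. This is well defined because $\Phi(0)=0$. The $i$th coordinate of $U^*Z^{-1}\tilde y_k$ is the value of the polynomial $C^kw_i$ at $(\theta,w)=(1,0)$.

We check the hypotheses of Lemma 3.1. Give $w_i$ the weight $d+1+i$ and $\theta$ the weight $2d+2$, and extend additively to monomials. All weights are less than $m$. The component of $\Phi$ corresponding to $w_i$ is $T_{ii}w_i$ plus monomials of larger weight. Hence $C$ has the required triangular form, and its diagonal entries are products of eigenvalues of $J$. These lie in $\mathcal S_{K_2}$ by Lemma 2.3(ii).

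In the variables $(\theta,y/z)$, each component of the map has coefficients of total modulus at most $\delta+(1+\delta)\le2$, by Lemma 2.1(iii). After the unitary change of coordinates, the terms of degree at most $q$ have total modulus at most $2d^{(q+1)/2}\le(2d)^q$. Thus $\|C\|_1\le\beta$.

By Lemma 3.1 and the choice of $r$, the sequence $\tilde y_j$, $k\le j\le k+l$, is within $2^{-q-1}$ of a polynomial of degree less than $r$, in the norm $\|\cdot\|_z$. So $y_j$ is within $2^{-q}$ of its real part. The claim follows from $R(y_j)=y_{j+1}-c-Jy_j$ and $Jz\le2z$. ∎

### 3.2. A long step

We partition $\{0,\dots,h-1\}$ into consecutive blocks. At position $k$, put $l:=\min\{\lfloor k/(2K_2)\rfloor,\,h-k\}$. The next block has length $l$ if $l>4r^3$, and is a single point otherwise. This produces $O(K_2(r^3+\log h))$ blocks.

A single-point block is its own *node*. In a long block we take $r$ integer nodes, each within distance $1$ of the corresponding Chebyshev point of $[k,k+l-1]$. The Lebesgue constant of the Chebyshev points is at most $r$. By Markov's inequality, a polynomial $\pi$ of degree less than $r$ satisfies $\max|\pi'|\le\max|\pi|/(2r)$ on this interval; see [20] for both facts. Hence
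$$\max|\pi|\le2r\max_{\text{nodes}}|\pi|.$$
In particular the nodes are distinct, and blockwise interpolation $\mathcal I$ has norm at most $2r$.

Given vectors $Y=(Y_\nu)$ indexed by the nodes, we discretize (3.2) by setting
$$\mathcal T(Y)_k:=(\mathcal Lc)_k+\bigl(\mathcal L\,\mathcal IR(Y)\bigr)_k,\qquad0\le k\le h.$$

**Algorithm 1.** LongStep$(z,h)$

1. Compute $J$, $c$, the blocks and the nodes. Set $Y\leftarrow0$.
2. Repeat $q$ times: set $Y\leftarrow\mathcal T(Y)$ at the nodes and at $k=h$, with an error of at most $2^{-q}$ in the norm $\|\cdot\|_z$.
3. Return $z+Y_h$.

**Proposition 3.3.** *Assume (2.2), (3.1) and $2^{-q}\le\delta/2$, and let $z\ge2^{-\Lambda-1}\mathbf 1$ be rational. Algorithm 1 returns $F^h(z)$ with an error of at most $27hr2^{-q}$ in the norm $\|\cdot\|_z$. It uses evaluations of $F$ and $F'$ on $[0,2]^d$ and arithmetic operations, whose number and precision are $\operatorname{poly}(d,K,q,\Lambda,\log N)$.*

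*Proof.* Consider the ball $\max_\nu\|Y_\nu\|_z\le3\delta$. There, Lemma 2.1(iii) gives $|\mathcal IR(Y)|\le18r\delta^2D$. By (3.3),
$$\|\mathcal T(Y)_k\|_z\le2\delta+36r\delta^2<\tfrac52\delta.$$
So the rounded iterates stay in the ball. In the same way, $\mathcal T$ has Lipschitz constant at most $2\cdot2r\cdot6\delta\le1/4$ on the ball.

For the true orbit, Proposition 3.2(ii) gives
$$\|(\mathcal IR(y))_j-R(y_j)\|_z\le3(1+2r)2^{-q}\le9r2^{-q}.$$
Since $J^kz\le2z$, it follows that $\|\mathcal T(y)_k-y_k\|_z\le18hr2^{-q}$. The largest error $E_j$ after $j$ iterations therefore satisfies $E_0\le\delta$ and $E_{j+1}\le E_j/4+19hr2^{-q}$. Thus $E_q\le27hr2^{-q}$.

It remains to evaluate $\mathcal T$. Interpolation on a block is a rational linear system of order $r$. Write the interpolant on a block starting at $k_0$ as $\sum_{i<r}\binom{j-k_0}{i}a_i$. By Pascal's rule, the vector formed by $\mathcal T(Y)_j$ and these $r$ binomial coefficients evolves, inside the block, by a fixed matrix of order $d+r$. By Proposition 3.2(i), the powers of this matrix up to $h$ have entries bounded by $2^{\operatorname{poly}}$. We compute them by repeated squaring. Each of the $O(\log h)$ products loses only polynomially many bits, as does the passage from one block to the next. Hence a polynomial working precision suffices. ∎

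### 3.3. The complete algorithm

We chain long steps along a geometric mesh. In Algorithm 2, $\Gamma$ is the constant of Theorem 2.4 for the tolerance $\delta/4$.

**Algorithm 2.** Iterate$(x,N)$

1. Set $z\leftarrow x$ and $t\leftarrow0$.
2. While $t<N$:
   - set $h\leftarrow\min\{\max\{1,\lfloor t/\Gamma\rfloor\},\,N-t\}$;
   - set $z\leftarrow F(z)$, suitably rounded, if $h=1$, and $z\leftarrow$ LongStep$(z,h)$ otherwise;
   - set $z\leftarrow\min\{z,\mathbf 1\}$ and $t\leftarrow t+h$.
3. Return $z$.

We now drop assumption (2.2).

**Theorem 3.4.** *Under the assumptions of Section 1.1, for rational $x\in[0,1]^d$ and $n\ge1$, the vector $F^n(x)$ can be computed to $b$ bits in time $\operatorname{poly}(L,b,\log n,\kappa)$.*

*Proof.* We have $\|F^n(x)\|\le\rho^n/u_{\min}$. If $n(1-\rho)$ exceeds a suitable $\operatorname{poly}(L,b)$, we may therefore return $\mathbf 0$. Otherwise, (1.2) and the inequality $\log(1/\rho)\le(1-\rho)(1+\log(1/\rho))$ give
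$$\log n\le\operatorname{poly}(L,b),\qquad\rho^n\ge2^{-\operatorname{poly}(L,b)}. \tag{3.4}$$
The Lipschitz constant of $F^n$ on $[0,1]^d$ is at most $\|M^n\|\le1/u_{\min}$. So, at the price of an error $2^{-b-1}$, we may raise all entries of $x$ to at least $2^{-\operatorname{poly}(L,b)}$. Lemma 2.2(i) then gives $\Lambda=\operatorname{poly}(L,b)$ such that $u$ and all $F^t(x)$, $t\le n$, are at least $2^{-\Lambda}\mathbf 1$.

Find $p$ and $K$ as in (1.3), and write $n=pN+n'$ with $0\le n'<p$. If $N=0$ we iterate directly. Otherwise we run Algorithm 2 for the map $F^p$, whose mean matrix satisfies (2.2) and has the same vector $u$. Since $P$ maps $[-1,1]^d$ into itself and $|P'|\le M$ there, $F^p$ and its Jacobian can be evaluated on $[0,2]^d$ in time polynomial in $L$, $p$ and the precision.

Choose $q$ so that
$$\varepsilon:=60N^2r2^{-q}\le\min\{2^{-b-3},\,\delta/8\}.$$
As $r\le\operatorname{poly}(d,q,\log N)$, some $q=O(b+\log(dN))$ will do. Put $x_t:=F^{pt}(x)$. We claim that the algorithm maintains
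$$\mathrm d_T(z,x_t)\le t\varepsilon/N.$$
Suppose this holds at the start of a step with $h>1$. For $k\le h$, nonexpansiveness and Theorem 2.4 give
$$\mathrm d_T(F^{pk}(z),z)\le2\,\mathrm d_T(z,x_t)+\mathrm d_T(x_{t+k},x_t)\le\delta/2.$$
Hence (3.1) holds for $F^p$. By Proposition 3.3, the step adds an error of at most $60Nr2^{-q}=\varepsilon/N$ in the metric $\mathrm d_T$. The same accuracy is available when $h=1$. Truncation at $\mathbf 1$ does not increase the error, and earlier errors are not amplified. This proves the claim.

There are $O(\Gamma\log(2N))$ steps, each of polynomial cost. We finish with $n'$ direct evaluations of $F$. ∎

**Theorem 3.5.** *Consider a GW process with rational offspring laws of finite support, primitive mean matrix and $\rho<1$. There is a deterministic algorithm that, given rational $s\in[0,1]^d$, computes $G(s)$ to $b$ bits in time $\operatorname{poly}(L,b,\kappa)$.*

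*Proof.* Choose $n$ with $n(1-\rho)\le\operatorname{poly}(L,b)$ and $\varepsilon_n\le2^{-b-1}$. By (3.4) and Lemma 2.2(i), we have $v^\top F^n(\mathbf 1)\ge2^{-\operatorname{poly}(L,b)}$. It therefore suffices to compute $v$, $F^n(\mathbf 1-s)$ and $F^n(\mathbf 1)$ to $\operatorname{poly}(L,b)$ bits, and to form the ratio in Lemma 2.2(ii). ∎

### 3.4. Retrieving the distribution

Accurate values of $G$ also give access to the probabilities. Near criticality the population may be exponentially large, and part (iii) below covers this range. The proof is in the appendix.

**Corollary 3.6.** *In the setting of Theorem 3.5, let $X$ be the total population size under the Yaglom limit.*

*(i) The probability $g_k$ can be computed to $b$ bits in time $\operatorname{poly}(L,b,\kappa,\prod_i(k_i+1))$.*

*(ii) The probability $\mathbb P(X=j)$ can be computed to $b$ bits in time $\operatorname{poly}(L,b,\kappa,j)$.*

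*(iii) Given an integer $T\ge1$ and $\varepsilon\in\{\frac12,\frac13,\dots\}$, a number between $\mathbb P(X\le(1-\varepsilon)T)-\varepsilon$ and $\mathbb P(X\le(1+\varepsilon)T)+\varepsilon$ can be computed in time $\operatorname{poly}(L,\kappa,\log T,1/\varepsilon)$.*

## 4. Dependence on the number of types

### 4.1. Bounds on the periodicity index

We use a classical restriction on the spectra of nonnegative matrices.

**Theorem 4.1** (Dmitriev and Dynkin [10]; see also [16]). *Let $d\ge3$. Every eigenvalue $\lambda$ of a nonnegative $d\times d$ matrix with spectral radius at most $1$ satisfies $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/d)\le1$.*

For such an eigenvalue,
$$|1-\lambda|\le d(1-\operatorname{Re}\lambda)\le d(1-|\lambda|)+\tfrac d2|1-\lambda|^2.$$
Consequently,
$$|1-\lambda|\le1/d\quad\Longrightarrow\quad\lambda\in\mathcal S_{2d}. \tag{4.1}$$

Let $\operatorname{La}(n)$ be the largest order of a permutation of $n$ points. Landau [17] proved that $\log\operatorname{La}(n)\sim\sqrt{n\log n}$.

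**Theorem 4.2.** *Let $M$ be primitive with $\rho<1$, and let $\gamma\in(0,1)$.*

*(i) If the spectrum of $M$ is real, then $\kappa\le2$.*

*(ii) If all eigenvalues other than $\rho$ have modulus at most $1-\gamma$, then $\kappa\le\lceil2/\gamma\rceil$.*

*(iii) If $M_{ii}\ge\gamma$ for all $i$, then $\kappa\le\lceil2d/\gamma\rceil$.*

*(iv) In all cases, $\kappa\le\max\{\operatorname{La}(2d),\,2\cdot10^8d^8\}$.*

*In particular, in the setting of Theorem 3.5, $G(s)$ can always be computed to $b$ bits in time $2^{O(\sqrt{d\log d})}\operatorname{poly}(L,b)$.*

*Proof.* For (i) take $p=2$, and for (ii) take $p=1$. The spectrum is real when $d\le2$, so we assume $d\ge3$.

(iii) Since $M-\gamma I\ge0$, every eigenvalue satisfies $|\lambda-\gamma|\le1-\gamma$. Hence
$$2(1-|\lambda|)\ge1-|\lambda|^2\ge2\gamma(1-\operatorname{Re}\lambda)\ge\gamma|1-\lambda|^2.$$
This shows $\lambda\in\mathcal S_{2d/\gamma}$ when $|1-\lambda|>1/d$. The other case is (4.1).

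(iv) Put $\varepsilon_0:=10^{-8}d^{-8}$, and call an eigenvalue $\lambda$ *slow* if $t:=1-|\lambda|\le\varepsilon_0$. If $\lambda$ is not slow, all its powers lie in $\mathcal S_{2/\varepsilon_0}$.

Let $\lambda=|\lambda|e^{\mathrm i\phi}$ be slow. By Dirichlet's theorem there is $1\le a\le13d$ such that $a\phi$ is within $1/(2d)$ of $2\pi\mathbb Z$. Then $|1-\lambda^a|\le1/d$, and (4.1) applied to $M^a$ gives $|1-\lambda^a|\le2dat$. So $a\phi$ is in fact within $\frac\pi2(2d+1)at\le5dat$ of $2\pi\mathbb Z$. Hence there is a root of unity $\omega=\omega(\lambda)$, of order at most $13d$, with
$$|\lambda-\omega|\le6dt.$$
This says that $\lambda/\omega\in\mathcal S_{6d}$, so $\lambda^p\in\mathcal S_{6d}$ whenever $\omega^p=1$. It remains to bound the least common multiple $p$ of the orders of the $\omega(\lambda)$.

Let $\Omega$ be the set of all powers of all the $\omega(\lambda)$. We claim that $|\Omega|\le d$. For a slow $\lambda$, choose $f$ with $Qf=\lambda f$ and $f(i)=\|f\|=1$, where $Q$ is as in Section 2.2. Let $\{X_n\}$ be the killed Markov chain with matrix $Q$ started at $i$, and set $f=0$ after killing. Then $\mathbb Ef(X_n)=\lambda^n$, so
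$$\mathbb E|f(X_n)-\omega^n|^2\le2\operatorname{Re}\bigl(1-(\lambda/\omega)^n\bigr)\le12dn\varepsilon_0.$$
For $1\le j\le13d$ and $n<n_0:=338d^3$, it follows that
$$\bigl|(Q^nf^j)(i)-\omega^{jn}\bigr|\le13d\sqrt{12dn_0\varepsilon_0}\le\frac1{10d}.$$

Suppose that $\Omega$ contains distinct elements $\omega_0,\dots,\omega_d$. We have found $d+1$ sequences that are within $1/(10d)$ of $(\omega_l^n)_n$ for $n<n_0$. By the Cayley–Hamilton theorem they all satisfy one linear recurrence of order $d$, so they are linearly dependent. We may assume that the coefficient of largest modulus in the dependence belongs to $\omega_0$ and equals $1$. Multiply the relation by $\bar\omega_0^{\,n}$ and average over $n<n_0$. Since $|\omega_l-\omega_0|\ge4/(13d)^2$ for $l\ge1$, we obtain
$$1\le d\cdot\frac{2(13d)^2}{4n_0}+\frac{d+1}{10d}\le\frac14+\frac15,$$
a contradiction.

Finally, write $p$ as a product of powers $p_1,p_2,\dots$ of distinct primes. The set $\Omega$ contains all $p_j$th roots of unity for each $j$, and these groups meet only in $1$. Thus $\sum_j(p_j-1)\le d-1$, so $\sum_jp_j\le2d$ and $p\le\operatorname{La}(2d)$. ∎

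### 4.2. A matching lower bound

The exponential time hypothesis (ETH) states that 3-SAT on $n$ variables cannot be decided in time $2^{\epsilon n}$ for some $\epsilon>0$. By [14], it implies that formulas with $n$ variables and $m$ clauses cannot be decided in time $2^{o(n+m)}$.

**Theorem 4.3.** *In the setting of Theorem 3.5, computing $G(s)$ to $b$ bits, with $b$ in unary, is NP-hard under polynomial-time Turing reductions. Under ETH, no deterministic algorithm does it in time $2^{o(\sqrt{d\log d})}\operatorname{poly}(L,b)$.*

*Proof.* Take a 3-CNF formula with $m\ge2$ clauses and $n$ variables, each of which occurs.

*Step 1: the process.* Let $p_1<p_2<\dots$ be the shortest initial list of primes with $\sum_j\lfloor\log_2p_j\rfloor\ge n$. Chebyshev's estimates give
$$\sum_jp_j=O(n^2/\log n),\qquad\Pi:=\prod_jp_j=2^{O(n)}.$$
Split the variables into nonempty groups, the $j$th of size at most $\lfloor\log_2p_j\rfloor$. A residue $a\in\{0,\dots,p_j-1\}$ assigns its lowest binary digits to the $j$th group. Each integer $t$ thus defines an assignment $\sigma_t$. By the Chinese remainder theorem, every assignment is $\sigma_t$ for some $0\le t<\Pi$.

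There is one type $*$, one type for each clause $C$, and one type for each pair $(j,a)$. So $d=1+m+\sum_jp_j$. Let $W_C$ be the set of pairs $(j,a)$ such that the residue $a$ makes some literal of $C$ true. Put $\tau:=1/(4\Pi)$ and $c:=1-2\tau$. Let $\eta>0$ be so small that $\xi:=\eta(m+1)/\tau\le1/(16m^2)$; we fix it in Step 3. The offspring laws are as follows.

- Type $*$ has one child of type $*$ with probability $1-\tau$. Otherwise it has one child of each clause type.
- With probability $c$, type $C$ has one child, whose type is uniform in $W_C$.
- With probability $c$, type $(j,a)$ has one child, of type $(j,a-1\bmod p_j)$.
- With probability $\eta$, each type other than $*$ has one child of type $*$. With the remaining probability it has no child.

The mean matrix is primitive. Rescale $v$ so that $v_*=1$, which does not affect the ratio $H(\mathbf 1-s)/H(\mathbf 1)$, and let $V$ be the sum of its other entries. The eigenvector equations give $\rho=1-\tau+\eta V$ and $(\rho-c)V=\tau m$. Hence
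$$\rho-c\ge\tau,\qquad V\le m,\qquad\rho\le1-\tau/2.$$
In particular, the process is subcritical.

*Step 2: an approximate formula for $H$.* Let $x_t=F^t(x)$. The vector $Mx-F(x)$ vanishes except in the coordinate $*$, where it equals $\tau\mathcal N(x)$ with
$$\mathcal N(x):=\sum_Cx(C)-1+\prod_C(1-x(C)).$$
Therefore
$$H(x)=v^\top x-\tau\sum_{t\ge0}\rho^{-t-1}\mathcal N(x_t).$$
We have $x_t(*)\le v^\top x_t\le(m+1)\rho^t$. The other coordinates form a vector $x'_t$ that satisfies $x'_{t+1}=cSx'_t+\eta x_t(*)\mathbf 1$ for a stochastic matrix $S$. With $\bar x_t:=(cS)^tx'_0$, this gives
$$0\le\bar x_t\le\rho^t\mathbf 1,\qquad0\le x'_t-\bar x_t\le\xi\rho^t\mathbf 1.$$
On $[0,1]^m$, the partial derivatives of $\mathcal N$ are bounded by $m\max_Cx(C)$. So $|\mathcal N(x_t)-\mathcal N(\bar x_t)|\le2m^2\xi\rho^{2t}$. Summing over $t$, we get
$$\Bigl|H(x)-v^\top x+\tau\sum_{t\ge0}\rho^{-t-1}\mathcal N(\bar x_t)\Bigr|\le8m^2\xi. \tag{4.2}$$
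When $x$ is the indicator of $*$, we have $\bar x_t=0$, and (4.2) gives $H(x)\ge1/2$. By monotonicity,
$$1/2\le H(\mathbf 1)\le v^\top\mathbf 1\le m+1. \tag{4.3}$$

*Step 3: reading off satisfiability.* Let $\chi$ be the indicator of the types $(j,0)$, and take $x=\theta\chi$ with $\theta\in[0,1]$. Then $\bar x_t(C)=\theta w_t(C)$, where $w_0=0$ and
$$w_{t+1}(C)=c^{t+1}\,\frac{\#\{j:(j,\,t\bmod p_j)\in W_C\}}{|W_C|}.$$
This number is zero if $\sigma_t$ violates $C$. It is at least $1/(2d)$ if $\sigma_t$ satisfies $C$ and $t<\Pi$.

By (4.2), $H(\theta\chi)$ is within $8m^2\xi$ of a polynomial in $\theta$ of degree at most $m$. Its coefficient of $\theta^m$ is $\pm\Sigma$, where
$$\Sigma:=\tau\sum_{t\ge0}\rho^{-t-1}\prod_Cw_t(C).$$
We have $\Sigma=0$ if the formula is unsatisfiable, and $\Sigma\ge\tau(2d)^{-m}$ otherwise.

The $m$th difference of $H(\theta\chi)$ on the points $\theta=0,\frac1m,\dots,1$ is within $2^{m+3}m^2\xi$ of $\pm m!\,m^{-m}\Sigma$. Put $A:=\tau(6d)^{-m}$, and fix $\eta$ by
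$$2^{m+3}m^2\xi=\frac A{16(m+1)}.$$
By Lemma 2.2(ii) and (4.3), the $m$th difference of $G(\mathbf 1-\theta\chi)$ has modulus

- at most $A/(8(m+1))$ if the formula is unsatisfiable;
- at least $A/(2(m+1))$ if it is satisfiable.

Thus $m+1$ values of $G$, each to $O(n+m\log d)$ bits, decide satisfiability. The input length is $\operatorname{poly}(n,m)$, which proves NP-hardness. Since $d=O(m+n^2/\log n)$, we have $\sqrt{d\log d}=O(n+m)$, which proves the second claim. ∎

## 5. Conclusions

For rational offspring laws with finite support and primitive subcritical mean matrix, the generating function of the Yaglom limit can be evaluated in time polynomial in the input length, the number of bits and the periodicity index. In the worst case the dependence on the number of types is $2^{O(\sqrt{d\log d})}$, and under ETH the order of this exponent cannot be improved.

These are complexity bounds. The polynomials involved have high degree, we have not implemented the algorithm, and we do not claim that it is faster than the method of [12] for one or two types. The lower bound uses exponentially small errors. We leave open whether an error $\varepsilon$ can be achieved in time $\operatorname{poly}(L,1/\varepsilon)$ for every primitive mean matrix.

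## 6. Appendix

### 6.1. Proof of Lemma 2.3

We first show that
$$\|(\zeta I-Q)^{-1}\|\le\frac{K_0}{|\zeta-1|}\qquad\text{for }|\zeta|\ge1,\ \zeta\ne1. \tag{6.1}$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $Q$, and let $\sigma:=\min_j|\zeta-\lambda_j|$. From $|\zeta-1|\le|\zeta-\lambda_j|+K(1-|\lambda_j|)$ we get $\sigma\ge|\zeta-1|/(K+1)$. Put
$$\varepsilon:=\sigma/d,\qquad\zeta':=\zeta+\varepsilon\zeta/|\zeta|,\qquad W:=(\zeta'I-Q)^{-1},$$
so that $\|W\|\le1/\varepsilon$. The commuting matrices
$$B_j:=\frac{\zeta'-\zeta}{\zeta-\lambda_j}(Q-\lambda_jI)W=\frac{\zeta'-\zeta}{\zeta-\lambda_j}\bigl((\zeta'-\lambda_j)W-I\bigr)$$
satisfy
$$\|B_j\|\le1+\frac2d,\qquad I-B_j=\frac{\zeta'-\lambda_j}{\zeta-\lambda_j}(\zeta I-Q)W.$$
By the Cayley–Hamilton theorem, $B_1\cdots B_d=0$. Hence $I=\sum_jB_1\cdots B_{j-1}(I-B_j)$. Multiplying by $(\zeta I-Q)^{-1}$ gives $\|(\zeta I-Q)^{-1}\|\le2e^2d/\varepsilon$, and (6.1) follows.

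(i) Let $f(\zeta):=(\zeta-1)(\zeta I-Q)^{-1}$. By (6.1), $\|f''(\zeta)\|\le4K_0^3/|\zeta-1|^2$. Two integrations by parts in Cauchy's formula give
$$Q^{k+1}-Q^k=\frac1{2\pi\mathrm i\,(k+1)(k+2)}\oint_{|\zeta|=1+1/k}\zeta^{k+2}f''(\zeta)\,d\zeta.$$
On this circle, $|\zeta|^{k+2}\le4e$ and $\oint|\zeta-1|^{-2}|d\zeta|\le2\pi k$. The norm is therefore at most $16eK_0^3/k\le K_1/k$.

(ii) After a diagonal similarity we may assume $0\le J\le Q$. For $|\zeta|=1$,
$$\|(\zeta I-J)^{-1}(Q-J)\|\le\Bigl\|\sum_{k\ge0}J^k(Q-J)\mathbf 1\Bigr\|\le\Bigl\|\sum_{k\ge0}J^k(I-J)\mathbf 1\Bigr\|=1.$$
The identity
$$(\zeta I-J)^{-1}=\bigl(I-(\zeta I-J)^{-1}(Q-J)\bigr)(\zeta I-Q)^{-1}$$
and (6.1) now give $\|(\zeta I-J)^{-1}\|\le2K_0/|\zeta-1|$. Let $\lambda\notin[0,1)$ be an eigenvalue of $J$, and take $\zeta=\lambda/|\lambda|$. The resolvent has norm at least $1/(1-|\lambda|)$, so $|\zeta-1|\le2K_0(1-|\lambda|)$. Hence $\lambda\in\mathcal S_{2K_0+1}$. ∎

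### 6.2. Proof of Lemma 3.1

Set $\Pi(l):=C^k\sum_{j<r}\binom lj(C-I)^j$. Then $C^{k+l}-\Pi(l)=\psi(C)$, where
$$\psi(\zeta):=\zeta^k\Bigl(\zeta^l-\sum_{j<r}\binom lj(\zeta-1)^j\Bigr).$$
We apply Cauchy's formula on the boundary of the $1/k$-neighbourhood of $\mathcal S_{K'}$. This is a convex curve of length at most $4\pi$.

Write $C=C_0+C_1$, with $C_0$ the diagonal part. For $\zeta$ on the curve, $\|(\zeta I-C_0)^{-1}\|_1\le k$. The weights force $((\zeta I-C_0)^{-1}C_1)^m=0$. The finite Neumann series then gives $\|(\zeta I-C)^{-1}\|_1\le m(k\beta)^m$.

Let $\lambda$ be the point of $\mathcal S_{K'}$ nearest to $\zeta$, and put $w:=1+k(1-|\lambda|)$. Then
$$|\zeta|^k\le e^{2-w},\qquad|\zeta-1|\le K'w/k,\qquad\max\{1,|\zeta|\}^l\le e.$$
Taylor's formula and the inequality $w^re^{-w}\le(r/e)^r$ yield
$$|\psi(\zeta)|\le e\binom lr|\zeta|^k|\zeta-1|^r\le e^3\Bigl(\frac{el}r\Bigr)^r\Bigl(\frac{K'r}{ek}\Bigr)^r\le e^32^{-r}.$$
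Thus $\|\psi(C)\|_1\le2e^3m(k\beta)^m2^{-r}\le(50k\beta)^m2^{-r}$. ∎

### 6.3. Proof of Corollary 3.6

(i) Let $n:=|k|\ge1$ and $\eta:=2^{-b-1}n^{-n-1}$. Take the mixed forward difference of $G$ at $\mathbf 0$, of order $k$ and step $\eta$, and divide it by $k!\,\eta^n$. The monomial $s^j$ contributes $\prod_iS(j_i,k_i)\eta^{j_i-k_i}$, where $S$ denotes the Stirling numbers of the second kind. This contribution equals $1$ for $j=k$ and vanishes unless $j\ge k$. In the remaining cases it is at most $n^n(n\eta)^{|j|-n}\le2^{-b-1}$, because $S(j_i,k_i)\le n^{j_i}$.

Since the $g_j$ sum to $1$, the result is within $2^{-b-1}$ of $g_k$. It requires $\prod_i(k_i+1)$ values of $G$, each to $\operatorname{poly}(n,b)$ bits.

(ii) Apply the same argument to $\theta\mapsto G(\theta\mathbf 1)$.

(iii) Put $\theta:=1-1/(2T)$. The variable $\theta^X$ is at least $\theta^T+\varepsilon/6$ when $X\le(1-\varepsilon)T$, and at most $\theta^T-\varepsilon/6$ when $X>(1+\varepsilon)T$. Choose a rational $w$ within $\varepsilon/12$ of $\theta^T$. Let $\pi$ be the Bernstein polynomial of degree $n:=72\varepsilon^{-3}$ of the indicator of $[w,1]$.

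On $[0,1]$, the polynomial $\pi$ takes values in $[0,1]$. By Chebyshev's inequality it is within $\varepsilon/2$ of the indicator at distance at least $\varepsilon/12$ from $w$. So it suffices to compute $\mathbb E\,\pi(\theta^X)$ within $\varepsilon/2$. This expectation is a combination of the values $G(\theta^j\mathbf 1)$, $0\le j\le n$, with coefficients of total modulus at most $3^n$. Theorem 3.5 applies. ∎
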